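\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{float}
\usepackage{hyperref}
\floatstyle{ruled}
\newfloat{algo}{thp}{lop}
\floatname{algo}{Algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Clustering Below the Sampling Resolution:\\ The Minimax Separation in Dimension Three and Higher}
\author{Claude}
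\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent{\bf Abstract.}
We consider $N$ points sampled from $d$-dimensional clusters that lie on an unknown manifold, have rough boundaries, and are separated by a distance $\delta$. The usual guarantees for neighborhood graph methods require $\delta$ to exceed $N^{-1/d}$, the distance between neighboring points. Arias-Castro showed that, up to logarithmic factors, no method has a vanishing error rate below this scale when $d\le 2$, and left the higher dimensions open. We show that the answer changes when $d\ge3$. If the clusters have no bottlenecks and their densities have $\beta\ge1$ square-integrable derivatives, a vanishing error rate is achievable if and only if $\delta\gg N^{-(2\beta+1)/(4\beta+d)}$, which is polynomially smaller than $N^{-1/d}$. For flat, uniformly sampled clusters the threshold is $N^{-1/2}$ in every dimension $d\ge3$. More precisely, we determine the minimax error rate within a constant factor for all $\delta\le N^{-1/d}$, and we attain it in near-linear time. When bottlenecks are allowed, we show that a separation of order $(\log N/N)^{1/d}$ is necessary in every dimension.
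}

\section{Introduction}

How close can two clusters of unknown shape be before it becomes impossible to tell them apart? For $N$ points in dimension $d$, the customary answer is the sampling resolution $N^{-1/d}$. A narrower gap is thinner than the empty spaces that occur by chance inside the clusters, so one expects it to be invisible.

Arias-Castro~\cite{AC} made this precise. He proved that single linkage, spectral clustering and the extraction of connected components all succeed at a separation of about $(\log N/N)^{1/d}$, and that every method makes at least one mistake when the separation is a small multiple of $N^{-1/d}$. One mistake among $N$ points matters little, so he went on to ask when every method mislabels a fixed \emph{fraction} of the points. In dimensions one and two he showed that this happens at the same scale, up to logarithmic factors. He left the higher dimensions open~\cite[Sec.~3]{AC}. We show that, from dimension three on, clusters can be recovered across gaps far narrower than the sampling resolution, and we find how narrow.

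\subsection{Mathematical framework}
\label{sec:setting}

Fix integers $3\le d\le D$ and $\beta\ge1$, and a constant $\kappa\ge1$. The data lie on an unknown $d$-dimensional submanifold $M\subset\bbR^D$ without boundary. For each $y\in M$, we assume that inside the ball $B(y,1/\kappa)$ the set $M$ coincides with the graph, over the tangent plane $M_y$, of a function whose derivatives of orders $2,\dots,\beta+1$ are continuous and bounded by $\kappa$. Full-dimensional clusters correspond to $M=\bbR^D$.

The clusters are relatively open subsets $S_1,\dots,S_K$ of $M$, contained in $[0,1]^D$, with
\begin{equation}\label{eq:delta}
\dist(S_k,S_l)\ge\delta,\qquad k\ne l.
\end{equation}
The \emph{depth} of $x\in S_k$ is $\dep(x)=\dist(x,M\setminus S_k)$. We impose two conditions on the shape of each cluster.
\begin{itemize}
\item[] {\bf (S1)} There is a point $o_k\in S_k$ such that every $x\in S_k$ is the origin of a 1-Lipschitz path $\gamma:[0,\infty)\to S_k$, eventually equal to $o_k$, with $\dep(\gamma(t))\ge(t\wedge1)/\kappa$ for all $t$.
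\item[] {\bf (S2)} $\vol_d\{x\in S_k:\dep(x)\le t\}\le\kappa t$ for all $t>0$.
\end{itemize}
The first is the John condition, which rules out bottlenecks. The second bounds the size of the boundary. No smoothness of the boundary is required: every connected Lipschitz domain qualifies for some $\kappa$.

The data $x_1,\dots,x_N$ are independent, with density $\sum_k\psi_k{\bf 1}_{S_k}$ with respect to $\vol_d$, where
\begin{equation}\label{eq:sobolev}
\psi_k:M\to[1/\kappa,\kappa],\qquad \sum_{j=1}^\beta\int_M\|\nabla^j\psi_k\|^2\le\kappa .
\end{equation}
The $\psi_k$ are unknown and need not be related to each other. We write $\beta=\infty$ for the case where $M$ is a $d$-plane and each $\psi_k$ is constant.

The \emph{error rate} of a partition of the data is the smallest fraction of points that must be deleted for it to agree with the true partition on the remaining points.

\begin{center}
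{\bf Approximate clustering task.} {\it From $x_1,\dots,x_N$, produce a partition with a small error rate.}
\end{center}

We let $\Err_\beta(N,\delta)$ be the infimum, over all possibly randomized methods, of the largest expected error rate in this model.

\subsection{In this paper}

Define the lengths
\begin{equation}\label{eq:R}
\rho=(N\delta^2)^{-1/(d-2)},\qquad h_*=\delta^{2/(2\beta+1)},\qquad R=\rho\vee\frac{\rho^2}{h_*},
\end{equation}
with $h_*=1$ when $\beta=\infty$. Our main result is that, for $\kappa$ and $N$ large enough,
\begin{equation}\label{eq:main}
\Err_\beta(N,\delta)\asymp 1\wedge R\qquad\text{uniformly over }0<\delta\le N^{-1/d}.
\end{equation}
In particular, the number of points needed to cluster across a gap of width $\delta$ is of order
$$
\delta^{-2-(d-2)/(2\beta+1)},
$$
instead of $\delta^{-d}$. A single derivative lowers the exponent from $d$ to $(d+4)/3$. For flat, uniformly sampled clusters the exponent is $2$, whatever the dimension.

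Section~\ref{sec:method} describes a method that attains the upper bound in \eqref{eq:main}. Section~\ref{sec:sep} gives the lower bound. There we also show that single linkage fails throughout this range, and that if (S1) and (S2) are replaced by the weaker condition of~\cite{AC}, then $(\log N/N)^{1/d}$ is the threshold in every dimension. Section~\ref{sec:discussion} discusses tuning, computation and what remains open. The proofs are in Section~\ref{sec:proofs}, with three lemmas deferred to Appendix~\ref{sec:aux}.

\subsection{Related work}

For clusters with rough boundaries, the guarantees we know of require a separation of at least $N^{-1/d}$. This is so for neighborhood graphs~\cite{AC,MHL}, for the cluster tree estimators of Chaudhuri and Dasgupta~\cite{CD} and Balakrishnan et al.~\cite{BNRSW}, and for the analysis of semi-supervised learning by Singh, Nowak and Zhu~\cite{SNZ}. The model in~\cite{SNZ}, with Lipschitz boundaries and piecewise smooth densities, is close to ours.

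One can go below this scale by assuming that the \emph{shapes} are smooth. Arias-Castro, Chen and Lerman~\cite{ACL} separate $C^2$ surfaces without boundary at a distance of about $(\log N/N)^{2/d}$, and a $C^2$ boundary can be located to within $(\log N/N)^{2/(d+1)}$; see~\cite{KT,AAL}. These approaches reconstruct the support with a precision finer than the gap. That is not possible in our setting. In fact, when $d\ge4$, our threshold $N^{-1/2}$ for uniform sampling is smaller than the precision available for $C^2$ boundaries.

The closest method is the adaptive weights clustering of Efimov, Adamyan and Spokoiny~\cite{EAS}, extended to manifolds by Besold and Spokoiny~\cite{BS}. It also tests for missing mass at many scales, and it is shown to be near-optimal with respect to the depth of a dip in the density. We are concerned with the width of a gap of unknown rough shape, and we need a quadratic statistic to reach the optimal rate.

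Quadratic statistics, and the quantity $4\beta+d$, are familiar from Ingster's theory of goodness-of-fit testing~\cite{IS}. Chatterjee and Zeitouni~\cite{CZ} use quadratic and higher order statistics to detect a path of unknown location in a planar lattice. Our lower bound follows the strategy of~\cite{AC,ACHZ}, which draws the hidden object from an unpredictable prior in the sense of~\cite{BPP,HM}. We construct such a prior on hypersurfaces, control it by a moment argument in the style of Berman's local nondeterminism~\cite{Berman}, and combine it with a density that masks the gap at coarse scales. To our knowledge, neither \eqref{eq:main} nor the thresholds it implies were known.

\subsection{Additional notation}

We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, and $|A|$ for the Lebesgue measure of $A$. Balls are open. The letters $c$ and $C$ denote positive constants that depend only on $d,D,\beta,\kappa$ and may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$, and $a\gg b$ means $a/b\to\infty$ as $N\to\infty$. For a cube $Q$, we let $tQ$ be the concentric cube with sides $t$ times as long. Dyadic cubes are half-open, and two of the same size are \emph{adjacent} if their closures meet.

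\section{Clustering based on missing mass}
\label{sec:method}

We first explain the three lengths in \eqref{eq:R} informally. A gap that crosses a box of side $r$ removes about $N\delta r^{d-1}$ points from it, while the number of points in the box fluctuates by $(Nr^d)^{1/2}$. The ratio is $(N\delta^2r^{d-2})^{1/2}$. It increases with $r$ exactly when $d\ge3$, and it equals one at $r=\rho$. So a large box can reveal a gap that is invisible at any one place.

When the density is unknown, the deficit might be due to the density. Spreading the deficit over a layer of thickness $h$ costs $\delta^2h^{-2\beta-1}$ in \eqref{eq:sobolev}, so the density can imitate the gap at scales above $h_*$, but not below. We therefore look at windows of size $h\le h_*$, and add up the squared deficits over the box. The signal-to-noise ratio of this sum is $N\delta^2(rh)^{(d-2)/2}$. With $h=\rho\wedge h_*$, it equals one at $r=R$.

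\subsection{A local test}
\label{sec:test}

Let $a=4\sqrt D$, and fix an odd integer $m\ge16\kappa(\beta+1)\sqrt d$. Consider the arrays indexed by $\{1,\dots,m\}^d$. Let $\Pi$ be the orthogonal projection whose kernel consists of the arrays that are polynomials of degree less than $\beta$ in the index. When $\beta=\infty$, we use $\beta=1$ in the definitions of $m$ and $\Pi$.

The test takes a cube $Q\subset\bbR^D$ with center $z$ and side $r$, a bandwidth $h$, a group of points of expected size $n$, and an orthogonal projection $\pi$ onto a $d$-plane, which we identify with $\bbR^d$. It applies $\pi$ to the points of the group that lie in $Q^*=B(z,5ar)$. Divide $\bbR^d$ into cubic \emph{cells} of side $h$, and let $n_\alpha$ be the number of projected points in the cell $\alpha$. A \emph{window} is a block of $m\times\dots\times m$ cells contained in $U=B(\pi z,ar)$; windows overlap. For a window $W$, write $n_W=(n_\alpha)_{\alpha\in W}$, and define
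\begin{equation}\label{eq:T}
T=\sum_W\Big(\|\Pi n_W\|^2-\sum_{\alpha\in W}\Pi_{\alpha\alpha}n_\alpha\Big).
\end{equation}
The subtracted term makes $T$ a sum over pairs of distinct nearby points. The group \emph{accepts} $Q$ if it has a point in $3Q$ and
\begin{equation}\label{eq:accept}
T\le2c_1n^2\delta^2(rh)^{d-1},
\end{equation}
where $c_1$ is the constant of Lemma~\ref{lem:test} below.

\subsection{From local tests to clusters}

Algorithm~\ref{algo:main} applies the test to dyadic cubes, and passes labels from coarse cubes to fine ones. Let $\lambda=6a\kappa$ and $L=\lceil4\lambda+3\rceil^D$, and let $r_0$ be a power of $1/2$ that is small enough in terms of $d,D,\beta,\kappa$. At level $j$, the side and the bandwidth are
\begin{equation}\label{eq:levels}
r_j=2^{-j}r_0,\qquad h_j=\delta\vee\frac{\rho^2}{\sqrt{Rr_j}},\qquad j=0,\dots,J,
\end{equation}
where $J$ is the largest integer with $r_J\ge4m\sqrt d\,R$. If $J<0$, the algorithm returns a single cluster.

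\begin{algo}[ht]
\caption{Multiscale clustering based on missing mass}
\label{algo:main}
\centering
\begin{tabular}{p{6in}}
\textbf{Input:} the data $x_1,\dots,x_N$ and the parameters $d,\beta,\kappa,\delta$.\\
\textbf{Output:} a label for each data point.\\[.08in]
\textbf{Steps:}\\
{\bf 1:} Form a pilot group and eleven testing groups, disjoint and each of size $2n:=\lfloor N/12\rfloor$. For each testing group, draw an independent Poisson($n$) number and keep only that many points (all of them if there are fewer).\\
{\bf 2:} For each cube $Q$ of level $0$, fit a $d$-plane by least squares to the pilot points in $5Q$. Use the projection onto this plane for $Q$ and all its descendants.\\
{\bf 3:} Call a cube of level $j\le J$ \emph{open} if at least six testing groups accept it with bandwidth $h_j$.\\
{\bf 4:} Find the connected components of the open cubes of level $0$. Retain a component if it has a cube $Q$ such that all open cubes of level $0$ within distance $Lr_0$ of $Q$ belong to it. Give each retained component its own label.\\
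{\bf 5:} For $j=1,\dots,J$: if a path of at most $L$ adjacent open cubes of level $j$ leads from an open cube $Q$ to a cube with a labeled parent, give $Q$ that label. Break ties arbitrarily.\\
{\bf 6:} Give each data point the label of the largest labeled cube containing it, or any label if there is none.\\
\end{tabular}
\end{algo}

\begin{theorem}
\label{th:upper}
In the model of Section~\ref{sec:setting}, with $\beta\in\{1,2,\dots\}\cup\{\infty\}$ and $0<\delta\le N^{-1/d}$, the expected error rate of Algorithm~\ref{algo:main} is at most $C(1\wedge R)$.
\end{theorem}
See Section~\ref{proof:upper} for the proof. The local tests are allowed to fail in places, because of noise or because the density is locally irregular. A label travels only a bounded number of steps at each finer level, so a failure at level $j$ affects only a region of diameter $O(r_j)$. This is why the bound has no logarithmic factor.

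\section{Optimality in terms of separation and error rate}
\label{sec:sep}

\subsection{A matching lower bound}

\begin{theorem}
\label{th:lower}
Let $\beta\in\{1,2,\dots\}\cup\{\infty\}$, and let $\kappa$ and $N$ be large enough in terms of $d$ and $\beta$. Then, for all $0<\delta\le N^{-1/d}$,
$$\Err_\beta(N,\delta)\ge c\,(1\wedge R).$$
This holds even if $K=2$ and $M$ is a known $d$-plane.
\end{theorem}
We prove this in Section~\ref{proof:lower}. Theorems~\ref{th:upper} and~\ref{th:lower} give \eqref{eq:main}. Now observe that
$$\rho^2\le\rho^2/h_*=\big(N\delta^{(4\beta+d)/(2\beta+1)}\big)^{-2/(d-2)},$$
and that $\Err_\beta(N,\delta)$ is non-increasing in $\delta$. The threshold follows.

\begin{corollary}
\label{cor:threshold}
Let $d\ge3$ and let $\kappa$ be large enough. Then $\Err_\beta(N,\delta)\to0$ as $N\to\infty$ if and only if
$$\delta\gg N^{-(2\beta+1)/(4\beta+d)}.$$
For $\beta=\infty$, the condition is $\delta\gg N^{-1/2}$.
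\end{corollary}

{\it Remark.} Above the threshold there are two regimes. When $\delta\ge N^{-(2\beta+1)/(4\beta+2d-2)}$ we have $R=\rho$, so not knowing the densities and the manifold costs only a constant factor. Below that value, we have $R=\rho^2/h_*$.

\subsection{Single linkage is not optimal}

Single linkage stopped at distance $\eps$ returns the connected components of the $\eps$-neighborhood graph. Even an oracle choice of $\eps$ fails in the range we consider.

\begin{proposition}
\label{prop:single}
Cut the cube $(0,1/2)^d$ into two equal boxes, move them apart by $\delta\le N^{-1/d}$, and sample uniformly from their union. With probability tending to one, single linkage has an error rate of at least $c$ for every $\eps>0$.
\end{proposition}
Section~\ref{proof:single} contains the short argument.

\subsection{Clusters with bottlenecks}

The class $\cS_d(\kappa)$ of~\cite{AC} consists of the connected sets $S\subset[0,1]^D$ such that $\kappa^{-1}t^d\le\vol_d(S\cap B(x,t))\le\kappa t^d$ for all $x\in S$ and $t\le\diam(S)$. It contains long thin tubes folded so as to fill a region. With these, the one-dimensional argument of~\cite{AC} can be run in any dimension.

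\begin{proposition}
\label{prop:snake}
Let $d\ge2$, and let $\kappa$ and $N$ be large enough. Given any method, there are $S_1,S_2\in\cS_d(\kappa)$, of volume at least $c$ and at distance at least $c(\log N/N)^{1/d}$, such that the method has an expected error rate of at least $c$ on a uniform sample from $S_1\cup S_2$.
\end{proposition}
The construction is in Section~\ref{proof:snake}. So the separation in~\cite[Th.~1]{AC} is optimal over the whole of $\cS_d(\kappa)$, logarithm included, and Theorem~\ref{th:upper} needs some restriction on the shapes.

\section{Discussion}
\label{sec:discussion}

\subsection{Selecting the parameters}

Algorithm~\ref{algo:main} does not use the number of clusters, the manifold or the densities. It uses $\delta$ only as a lower bound on the separation. If it is run with $\delta=\omega_NN^{-(2\beta+1)/(4\beta+d)}$, where $\omega_N\to\infty$ slowly, its error rate vanishes for every larger separation. We have not studied adaptation to $\beta$ and $\kappa$.

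\subsection{Computational issues}

Only the cubes near a data point, and the non-empty windows, need to be visited. At each level a data point is involved in a bounded number of these. Since $R\ge N^{-1/d}$, there are $O(\log N)$ levels. With the cells handled by sorting, the algorithm takes $O(N\log^2N)$ operations. The constants are large, and we make no claim about practical performance.

\subsection{Other models}

Suppose that the derivatives in \eqref{eq:sobolev} are also required to be bounded. Theorem~\ref{th:upper} still applies, and the proof of Theorem~\ref{th:lower} applies with $h_*=\delta^{1/(\beta+1)}$; see \eqref{eq:gder}. The threshold for this smaller class therefore lies between $N^{-(2\beta+2)/(4\beta+d+2)}$ and $N^{-(2\beta+1)/(4\beta+d)}$. We do not know its exact order. We have also left aside noise, outliers, and nearby clusters that do not lie on a common manifold.

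\section{Proofs}
\label{sec:proofs}

We use two elementary facts. First, taking $x'=\gamma(t)$ in (S1) shows that
\begin{equation}\label{eq:cork}
\text{for all $x\in S_k$ and $t\le1$, there is $x'\in S_k$ with $\|x'-x\|\le t$ and $\dep(x')\ge t/\kappa$.}
\end{equation}
Second, by the inverse function theorem there is a constant $r_*>0$ with the following property. Let $y\in M$, and let $\pi$ project onto a $d$-plane at an angle of at most $1/10$ from $M_y$. Then
\begin{equation}\label{eq:chart}
\|\pi x-\pi x'\|\ge\|x-x'\|/2\qquad\text{for all }x,x'\in M\cap B(y,2r_*),
\end{equation}
and the inverse $\Phi$ of this restriction of $\pi$ is defined on $B(\pi y,r_*)$, with derivatives of orders $1,\dots,\beta+1$ bounded by $C$. In particular $\vol_d(M\cap B(y,t))\asymp t^d$ for $t\le r_*$. By \eqref{eq:cork}, each cluster then has probability at least $c$, so $K\le C$.

\subsection{Proof of Theorem \ref{th:upper}}
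\label{proof:upper}

We may assume $J\ge0$, since otherwise $R\ge c$. The hypothesis on $\delta$ gives $\delta\le N^{-1/d}\le\rho\le R$, so events of probability $Ce^{-cN}$ can be neglected. In particular, after extending each testing group by imaginary sample points, we may treat the eleven groups as independent Poisson processes. From \eqref{eq:levels} and $\rho^2/R=\rho\wedge h_*$ we get
\begin{equation}\label{eq:scales}
\delta\le h_j\le\frac{r_j}{4m\sqrt d},\qquad
N\delta^2(r_jh_j)^{\frac{d-2}2}=\Big(\frac{r_jh_j}{\rho^2}\Big)^{\frac{d-2}2}\ge\Big(\frac{r_j}R\Big)^{1/4},
\end{equation}
and, for finite $\beta$,
\begin{equation}\label{eq:scales2}
h_j^{2\beta+1}/\delta^2\le\delta^{2\beta-1}+(R/r_j)^{\beta+1/2}\le\delta+(R/r_j)^{3/2}.
\end{equation}

A cube $Q$ such that $3Q$ meets no cluster is never open. From now on we consider only cubes such that $3Q$ meets a cluster.

\begin{lemma}
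\label{lem:plane}
If $r_0$ is small enough, the following holds with probability at least $1-Ce^{-cN}$. For every such cube $Q$ and every $y\in M\cap3Q$, the plane used for $Q$ is at an angle of at most $1/10$ from $M_y$.
\end{lemma}
This is proved in Section~\ref{proof:plane}. Define the measure
$$\cE(B)=\int_{M\cap B}\Big(1+\sum_k\sum_{j=1}^\beta\|\nabla^j\psi_k\|^2\Big),$$
which satisfies $\cE([-1,2]^D)\le C$. We say that a cube $Q$, with side $r$ and bandwidth $h$, is
\begin{itemize}
\item \emph{deep} if it contains a point of depth at least $6ar$;
\item \emph{mixed} if $5Q$ meets two clusters;
\item \emph{irregular} if $\cE(Q^*)>c_2r^{d-1}\delta^2h^{-2\beta-1}$.
\end{itemize}
When $\beta=\infty$, no cube is called irregular. A group \emph{errs} if it rejects a deep cube or accepts a mixed one.

\begin{lemma}
\label{lem:test}
There are constants $c_1,c_2>0$ such that the following holds. Condition on a pilot group for which the conclusion of Lemma~\ref{lem:plane} is true. If $Q$ is not irregular and $\delta\le h\le r/(4m\sqrt d)$, then a given testing group errs on $Q$ with probability at most $C/(N\delta^2(rh)^{(d-2)/2})$.
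\end{lemma}
This is proved in Section~\ref{proof:test}. Call a cube \emph{misjudged} if at least six groups err on it.

If $Q$ is open and not misjudged, then $3Q$ meets a cluster and $5Q$ meets only that cluster. Let $k(Q)$ be its index. If $Q'$ is another such cube, adjacent to $Q$ or a child of $Q$, then $3Q'\subset5Q$, and so
\begin{equation}\label{eq:same}
k(Q')=k(Q).
\end{equation}
Call a point $x$ \emph{$j$-central} if $\dep(x)\ge2\lambda r_j$. Let $\gamma$ be the path from $x$ given by (S1). For any $x$, the cubes of level $j$ that meet $\gamma[\lambda r_j,\infty)$ are deep, because $\lambda/\kappa=6a$. If $x$ is $j$-central, then all the cubes of level $j$ that meet $\gamma$ are deep, because the depth is 1-Lipschitz.

\medskip\noindent{\bf The coarsest level.}
Suppose that no cube of level $0$ is misjudged. Let $\cC_k$ be the component of the cube containing $o_k$. By the last remark, $\cC_k$ covers every $0$-central point of $S_k$. By \eqref{eq:same}, the $\cC_k$ are distinct. We claim that they are exactly the retained components.

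Let $Q$ be open with $k(Q)=k$. By \eqref{eq:cork}, there is a $0$-central point of $S_k$ within distance $(2\lambda\kappa+\sqrt D)r_0\le Lr_0$ of $Q$. So a retained component must be one of the $\cC_k$. Conversely, let $Q'$ be open and within distance $Lr_0$ of the cube containing $o_k$. Then $3Q'$ contains a point of $M$ within distance $(L+4\sqrt D)r_0$ of $o_k$. As $\dep(o_k)\ge1/\kappa$ and $r_0$ is small, this is a $0$-central point of $S_k$. Its cube is in $\cC_k$, and is equal or adjacent to $Q'$. Hence $Q'\in\cC_k$, and $\cC_k$ is retained.

\medskip\noindent{\bf The finer levels.}
For $x\in S_k$, let $j=j(x)$ be the least $j\ge0$ such that $x$ is $j$-central. Call $x$ \emph{safe} if $j\le J$, no cube of level $0$ is misjudged, and for $1\le i\le j$ no cube of level $i$ within distance $2L\sqrt D\,r_i$ of $x$ is misjudged. We show that a safe point receives the label of $\cC_k$.

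Put $t_i=\lambda r_i$ for $i<j$, and $t_j=0$. The cubes of level $i$ that meet $\gamma[t_i,\infty)$ are deep. In particular, the cube of level $0$ containing $\gamma(t_0)$ is in $\cC_k$, so it is labeled. Suppose that the cube of level $i-1$ containing $\gamma(t_{i-1})$ is labeled. The cubes of level $i$ that meet $\gamma[t_i,t_{i-1}]$ are within distance $2\lambda r_i$ of $x$. So there are at most $L$ of them, and they are open. They form a connected set, so Step 5 labels the one containing $\gamma(t_i)$. By induction, the cube of level $j$ containing $x$ is labeled.

Therefore $x$ takes its label from a cube $Q\ni x$ of level at most $j$. Trace this label back to level $0$. We get a chain of open cubes, with at most $L$ at each level, in which consecutive cubes are adjacent or are child and parent. Those of level $i$ are within distance $L\sqrt D\sum_{i'\ge i}r_{i'}\le2L\sqrt D\,r_i$ of $x$, so none is misjudged. Since $k(Q)=k$, the chain ends in $\cC_k$ by \eqref{eq:same}.

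\medskip\noindent{\bf Counting the unsafe points.}
The error rate is at most the fraction of data points that are not safe. Let $x$ be the data point with a given index. By (S2),
$$\bbP(j(x)>J)\le Cr_J\le CR,\qquad \bbP(j(x)\ge i)\le Cr_i\quad(i\ge0).$$

The balls $Q^*$ of level $i$ have bounded overlap and lie in $[-1,2]^D$. So there are at most $Cr_i^{1-d}h_i^{2\beta+1}/\delta^2$ irregular cubes of level $i$. A given cube of level $i$ enters the definition of the safety of $x$ with probability at most $Cr_i^d$; for $i=0$ this is trivial, as $r_0$ is a constant. By \eqref{eq:scales2}, the probability that some irregular cube of level $i$ enters it is at most $Cr_i(\delta+(R/r_i)^{3/2})$.

For the other cubes, condition on $x$ and on the pilot group. At least ten testing groups are independent of these, and a cube is misjudged only if five of the ten err. By Lemma~\ref{lem:test} and \eqref{eq:scales}, this has probability at most $C(R/r_i)^{5/4}$ at level $i$. At most $C$ cubes of level $i$ are involved, and only when $j(x)\ge i$. Altogether,
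$$\bbP(x\text{ is not safe})\le CR+C\sum_{i=0}^Jr_i\Big(\delta+(R/r_i)^{3/2}+(R/r_i)^{5/4}\Big)\le CR,$$
since the sums are geometric, $r_J\ge R$ and $\delta\le R$. \qed

\subsection{Proof of Theorem \ref{th:lower}}
\label{proof:lower}

We take $M=\bbR^d$. The two clusters will be combs whose teeth meet tip to tip, across cracks of unknown height.

\subsubsection{Reduction to a testing problem}
\label{proof:reduction}

Let $r\in[16\delta,1/4]$ and $\Delta=\delta/r$. Take the slabs $(0,1)^{d-1}\times(0,1/4)$ and $(0,1)^{d-1}\times(1/4+r,1/2+r)$. Join them by cubic \emph{pillars} of side $r$, whose bases are the cubes $2r\mathbf i+(0,r)^{d-1}$, $\mathbf i\in\bbZ^{d-1}$, contained in $(0,1)^{d-1}$. The number of pillars is of order $r^{1-d}$. In each pillar we use rescaled coordinates $(u,v)\in(0,1)^{d-1}\times[0,1]$.

For each pillar, independently, draw $\omega$ uniformly from $\{1/4,3/4\}$. Then draw a 1-Lipschitz function $f$ with values in $[\omega,\omega+1/16]$, and a function $g$ with values in $[0,1]$, from a prior specified below. Remove the \emph{crack} $\{|v-f(u)|\le\Delta\}$, and let $\chi$ be its indicator. What remains consists of a lower cluster $S_1$ and an upper cluster $S_2$, at distance at least $\delta$. We sample with density $(1+g)/Z$, where $g=0$ on the slabs and $Z\in[1/2,3/2]$ is the normalizing constant.

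Both clusters satisfy (S1) and (S2) when $\kappa$ is large. Indeed, a tooth of $S_1$ together with the cube of slab below it is the set $\{-1<v<f(u)-\Delta\}$. This is the image of $(0,1)^{d-1}\times(-1,1)$ under a uniformly bi-Lipschitz map that fixes the lower half. From a point of the tooth, follow the image of the segment leading to $(1/2,\dots,1/2,-1/2)$, then go straight to the center of the slab. The depth is at least a constant times the length traveled, which gives (S1). As for (S2), the slab contributes at most $Ct$. If $t\le r$, each tooth contributes at most $Cr^{d-1}t$, and if $t>r$, the teeth have total volume at most $t$. The same applies to $S_2$.

Put $n=4Nr^d$ and $1+w=(1+g)(1-\chi)$. Let $\bbP_\omega$ be the law of a Poisson process on the unit cube with intensity $n(1+w)$, averaged over the prior given $\omega$. We claim that, for $N$ large,
\begin{equation}\label{eq:reduction}
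{\rm TV}(\bbP_{1/4},\bbP_{3/4})\le1-c\quad\Longrightarrow\quad\text{every method has average error rate at least }c'r,
\end{equation}
where $c'>0$ depends only on $c$ and $d$.

Each pair of points is either put together or put apart by a partition. The fraction of pairs for which this decision is wrong is at most twice the error rate. So it suffices to show that any given pair, say $x_1,x_2$, is decided wrongly with probability at least $2c'r$. The \emph{core} $\{3/8<v<5/8\}$ of a pillar lies in $S_1$ if $\omega=3/4$, and in $S_2$ otherwise. Fix $x_1$ in a core and $x_2$ in the lower slab. The decision on this pair is then a guess of $\omega$ for that pillar, based on $x_3,\dots,x_N$.

Except with probability $e^{-cN}$, these points can be extracted from a Poisson process with intensity $4N(1+g)$ on $S_1\cup S_2$, whose total mass is at least $2N$. The part of that process outside the pillar is independent of the pair formed by $\omega$ and the part inside. The part inside has law $\bbP_\omega$. So the guess is wrong with probability bounded away from zero. We now integrate over $x_1$ and $x_2$. The density is at least $2/3$ and the cores have total volume of order $r$, which proves \eqref{eq:reduction}.

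To bound the total variation, we compare $\bbP_\omega$ with the law $\bbP_0$ of the Poisson process with constant intensity $n$. If $w'$ is an independent copy of $w$ given $\omega$, the likelihood ratio satisfies $\bbE_0(d\bbP_\omega/d\bbP_0)^2=\bbE\exp(n\int ww')$. Suppose that, for both values of $\omega$,
\begin{equation}\label{eq:second}
\bbE\exp\Big(n\int ww'\Big)\le5/4.
\end{equation}
Then ${\rm TV}(\bbP_\omega,\bbP_0)\le1/4$ by the Cauchy--Schwarz inequality, and \eqref{eq:reduction} applies.

\subsubsection{An unpredictable surface}

\begin{lemma}
\label{lem:surface}
For $d\ge3$, there is a random $\frac12$-Lipschitz function $\xi:\bbR^{d-1}\to[0,1/32]$ with the following properties.
\begin{enumerate}
\item[(i)] Its restrictions to sets at pairwise $\ell^\infty$ distance at least $2$ are mutually independent.
\item[(ii)] The law of $\xi(u)$ does not depend on $u$, and has a $C^\infty$ density $\zeta$ on $\bbR$.
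\item[(iii)] For any cube $A$ of side at most $2$, any measurable $F:A\to\bbR$ and any $t>0$, the variable
$$\ell=t^{-1}\,\big|\{u\in A:|\xi(u)-F(u)|\le t\}\big|$$
satisfies $\bbE\,\ell^k\le C^kk!$ for all $k\ge1$, where $C$ depends only on $d$.
\end{enumerate}
\end{lemma}
The construction is given in Section~\ref{proof:surface}. By conditioning, (iii) also holds for a random $F$ independent of $\xi$. We call any such $\ell$ an \emph{occupation variable}. It satisfies $\bbE e^{s\ell}\le1/(1-Cs)$ for $0\le s<1/C$.

Let $\eps\in(0,1/4]$ be a small constant depending only on $d$. We distinguish three cases, and in each we verify the hypothesis of \eqref{eq:reduction} with $r\ge c(1\wedge R)$.

\subsubsection{The case $\delta>\eps\rho/16$}

Here $R\le C\delta$, since $h_*\ge\delta$. Take $r=16\delta$, $f=\omega$ and $g=0$. Then $n\le4\cdot16^d$, so under both hypotheses the pillar is empty with probability at least $c$. Hence the total variation is at most $1-c$.

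\subsubsection{The case $\delta\le\eps\rho/16$ and $\eps(1\wedge R)\le1\wedge\rho$}

Take $r=\eps(1\wedge\rho)$, which is at least $\eps^2(1\wedge R)$, and at least $16\delta$ for $N$ large. Let $f=\omega+\xi$ and $g=0$. Then $w=-\chi$ and
$$\int ww'\le2\Delta\,\big|\{u\in(0,1)^{d-1}:|\xi(u)-\xi'(u)|\le2\Delta\}\big|=4\Delta^2\ell,$$
where $\ell$ is an occupation variable. Since $n\Delta^2=4(r/\rho)^{d-2}\le4\eps$, we get \eqref{eq:second} for $\eps$ small.

These first two cases use uniform densities. They complete the proof for $\beta=\infty$, where $1\wedge R=1\wedge\rho$.

\subsubsection{The case $\delta\le\eps\rho/16$ and $\eps(1\wedge R)>1\wedge\rho$}

Take $r=\eps(1\wedge R)$ and $\eta=h_*/r$. Here $R=\rho^2/h_*$ and $h_*<\rho<r$, so
\begin{equation}\label{eq:eta}
\eta<1,\qquad \Delta/\eta=\delta/h_*\le\delta^{1/3},\qquad n\Delta^2\eta^{(d-2)/2}=4(r/R)^{(d-2)/2}\le4\sqrt\eps .
\end{equation}
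The crack will be unpredictable at two separate scales, and the density will cancel its conditional mean given the coarse one.

\medskip\noindent{\bf The prior.}
Let $\xi_0$ and $\xi_1$ be independent copies of $\xi$. Let $f_0$ be the convolution of $\omega+\xi_0$ with a fixed smooth probability kernel, rescaled to have support in $B(0,\eta)$. Then $|f_0-\omega-\xi_0|\le\eta$ and $\|\nabla^jf_0\|\le C\eta^{1-j}$ for $1\le j\le\beta$. Set
$$f(u)=f_0(u)+\eta\,\xi_1(u/\eta).$$
This function is 1-Lipschitz, with values in $[\omega,\omega+1/16]$. By Lemma~\ref{lem:surface}(ii),
$$\bar\chi(u,v):=\bbE[\chi(u,v)\mid\xi_0]=\int_{-\Delta/\eta}^{\Delta/\eta}\zeta\Big(\frac{v-f_0(u)}\eta+s\Big)\,ds .$$
Hence $\|\nabla^j\bar\chi\|\le C\Delta\eta^{-1-j}$ for $0\le j\le\beta$, and $\bar\chi\le1/2$ for $N$ large. Both $\chi$ and $\bar\chi$ vanish unless $|v-f_0(u)|\le\eta/16$. We take $g=\bar\chi/(1-\bar\chi)$, so that
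\begin{equation}\label{eq:w}
w=\frac{\bar\chi-\chi}{1-\bar\chi},\qquad\bbE[w\mid\xi_0]=0,\qquad|w|\le2(\chi+\bar\chi).
\end{equation}

We check \eqref{eq:sobolev}. The formula for $g$ makes sense for all $u$. Multiply it by a fixed smooth function of $u$ with values in $[0,1]$, equal to $1$ on $[0,1]^{d-1}$ and supported in $[-1/3,4/3]^{d-1}$. The functions obtained from different pillars have disjoint supports. Their sum extends $g$ to $\bbR^d$, and in the original coordinates
\begin{equation}\label{eq:gder}
\|\nabla^jg\|\le C\delta h_*^{-1-j}\quad(0\le j\le\beta),\qquad|\{g\ne0\}|\le Ch_* .
\end{equation}
So $\int\|\nabla^jg\|^2\le C\delta^2h_*^{-2\beta-1}=C$ for $j\le\beta$, and $\psi_1=\psi_2=(1+g)/Z$ satisfies \eqref{eq:sobolev} when $\kappa$ is large.

\medskip\noindent{\bf The second moment.}
Cover $(0,1)^{d-1}$ by the grid cells $\alpha$ of side $\eta$ that meet it; these lie in $[0,2]^{d-1}$. Write $n\int ww'=\sum_\alpha Y_\alpha$, where $Y_\alpha$ is the contribution of the part of the pillar above $\alpha$. Condition on $\xi_0$ and $\xi_0'$. By \eqref{eq:w}, each $Y_\alpha$ has mean zero.

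Above $\alpha$, the functions $\chi$ and $\bar\chi$ have integral at most $2\Delta\eta^{d-1}$, while $\bar\chi\le C\Delta/\eta$. So $\chi\bar\chi'$, $\bar\chi\chi'$ and $\bar\chi\bar\chi'$ have integral at most $C\Delta^2\eta^{d-2}$. The integral of $\chi\chi'$ is at most
$$2\Delta\,\big|\{u\in\alpha:|f(u)-f'(u)|\le2\Delta\}\big|=4\Delta^2\eta^{d-2}\ell_\alpha,$$
where $\ell_\alpha$ is an occupation variable of $\xi_1$ on the unit cube $\alpha/\eta$, with $t=2\Delta/\eta$. Therefore
$$|Y_\alpha|\le C\sigma(1+\ell_\alpha),\qquad\sigma:=n\Delta^2\eta^{d-2}\le4\sqrt\eps .$$
Let $p=3^{d-1}$. Since $Y_\alpha$ is centered, for $\eps$ small we have
$$\bbE[e^{pY_\alpha}\mid\xi_0,\xi_0']\le1+\sum_{k\ge2}(C\sigma)^k\le e^{C\sigma^2}.$$

Call $\alpha$ \emph{active} if $|f_0-f_0'|\le\eta$ somewhere on $\alpha$. If $\alpha$ is not active, then $Y_\alpha=0$. On an active cell, $|\xi_0-\xi_0'|\le C\eta$ everywhere. So the number of active cells is at most $C\eta^{2-d}\ell_0$, where $\ell_0$ is an occupation variable of $\xi_0$ on $[0,2]^{d-1}$.

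Sort the cells into $p$ classes according to their index modulo $3$. By Lemma~\ref{lem:surface}(i), the $Y_\alpha$ in one class are conditionally independent. H\"older's inequality across the classes gives
$$\bbE\Big[\exp\Big(\sum_\alpha Y_\alpha\Big)\,\Big|\,\xi_0,\xi_0'\Big]\le\prod_\alpha\bbE[e^{pY_\alpha}\mid\xi_0,\xi_0']^{1/p}\le\exp(C\sigma^2\eta^{2-d}\ell_0).$$
By \eqref{eq:eta}, $\sigma^2\eta^{2-d}=(n\Delta^2)^2\eta^{d-2}\le16\eps$. Taking expectations, and using Lemma~\ref{lem:surface}(iii) once more, we obtain \eqref{eq:second} for $\eps$ small. \qed

\subsection{Proof of Proposition \ref{prop:single}}
\label{proof:single}

Moving the two boxes back together gives a uniform sample from a cube, and shortens each distance by an amount in $[0,\delta]$. We use two standard facts about the $tN^{-1/d}$-neighborhood graph of such a sample~\cite[Chaps.~3, 10, 11]{Penrose}, each holding with probability tending to one. For a large enough constant $t=t_0$, the graph has a component with at least $3N/4$ points. For any constant $t$, it has at least $c_tN$ isolated points, where $c_t>0$.

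If $\eps\ge(t_0+1)N^{-1/d}$, the first fact shows that one output cluster has at least $N/5$ points from each box. For all smaller $\eps$, the second fact with $t=t_0+1$ shows that there are at least $cN$ singletons. At most two of these can be kept in the definition of the error rate. \qed

\subsection{Proof of Proposition \ref{prop:snake}}
\label{proof:snake}

Let $s=\lceil(2N/\log N)^{1/d}\rceil$ and $\delta=1/(2s)$. Call the cubes $\delta(2\mathbf i+[0,1]^d)$, for $\mathbf i\in\{0,\dots,s-1\}^d$, \emph{rooms}. Order them along a back-and-forth path that completes each horizontal layer before starting the next. Join consecutive rooms by the cube of side $\delta$ between them, which we call a \emph{corridor}. This gives a chain of $H=2s^d-1$ cubes.

Remove one corridor, chosen uniformly in the second fifth of the chain under one hypothesis, and in the fourth fifth under the other. The two remaining pieces are connected and at distance $\delta$. Each contains at least $s/6$ complete layers of rooms, and lies within distance $C\delta$ of these layers. So each belongs to $\cS_d(\kappa)$: for $t\le C\delta$ use the cube containing $x$, and for larger $t$ use the rooms in the complete layers.

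We compare each mixture with uniform sampling from the whole chain. For one observation, the likelihood ratios for two removed corridors have inner product $H(H-2)/(H-1)^2\le1$ if the corridors differ, and $H/(H-1)$ otherwise. So the likelihood ratio of the mixture has second moment at most
$$1+\frac CH\,e^{N/(H-1)}\le1+\frac{C\log N}{\sqrt N}.$$
Hence the total variation between the two hypotheses tends to zero. The first and third fifths of the chain are in the same cluster under exactly one of them. We conclude as in Section~\ref{proof:reduction}, by considering a pair of points with one in each of these fifths. \qed

\appendix
\section{Proofs of Auxiliary Results}
\label{sec:aux}

\subsection{Proof of Lemma \ref{lem:plane}}
\label{proof:plane}

It suffices to treat one cube $Q$ of level $0$, as there are boundedly many. Below, only the constants in the probability bound depend on $r_0$. Fix $y\in M\cap3Q$. The set $M\cap5Q$ is within distance $Cr_0^2$ of the tangent plane at $y$. So the pilot points in $5Q$ have mean squared distance at most $Cr_0^4$ from the fitted plane.

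By \eqref{eq:cork}, the cube $5Q$ contains a set $M\cap B(x',r_0/2\kappa)$ that lies in a cluster, with $x'\in M$. Hence a data point conditioned to fall in $5Q$ has variance at least $cr_0^2$ in every direction of $M_y$. By Hoeffding's inequality, the same is true of the pilot points in $5Q$, with probability at least $1-Ce^{-cN}$.

Let $e$ be a unit vector normal to the fitted plane, and let $e'$ be its component along $M_y$. Over these pilot points, both $\langle e,x\rangle$ and $\langle e-e',x\rangle$ have standard deviation at most $Cr_0^2$, while $\langle e',x\rangle$ has standard deviation at least $cr_0\|e'\|$. So $\|e'\|\le Cr_0$. The tangent planes over $M\cap3Q$ differ by angles of at most $Cr_0$, and the lemma follows for $r_0$ small. \qed

\subsection{Proof of Lemma \ref{lem:test}}
\label{proof:test}

Take $y\in M\cap3Q$, and let $\Phi$ be the chart described after \eqref{eq:chart}. Since $U\subset B(\pi y,2ar)$ and $\Phi$ is 2-Lipschitz, we have $\Phi(U)\subset Q^*\subset B(y,2r_*)$ for $r_0$ small. So the projected points in $U$ form a Poisson process with intensity $n\sum_kq_k{\bf 1}_{\Sigma_k}$, where $\Sigma_k=\Phi^{-1}(S_k)$, and $q_k$ is $\psi_k\circ\Phi$ times the Jacobian of $\Phi$.

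We have $1/\kappa\le q_k\le C$, and the $\Sigma_k$ are at mutual distance at least $\delta/2$. For $t\le r$, \eqref{eq:cork} shows that each point of $\Sigma_k\cap U$ is within distance $t$ of the center of a ball of radius $t/2\kappa$ contained in $\Sigma_k$. We call these \emph{inner balls}.

Let $\nu_\alpha=\bbE n_\alpha/n$, $\nu_W=(\nu_\alpha)_{\alpha\in W}$ and $s_W=\|\Pi\nu_W\|$. The counts are independent Poisson variables, so
\begin{equation}\label{eq:ET}
\bbE T=n^2\sum_Ws_W^2 .
\end{equation}
The Bramble--Hilbert lemma~\cite[Chap.~4]{BrS} says that, on a cube of side $t$, a function $q$ is within $L^2$ distance $Ct^\beta\|\nabla^\beta q\|_{L^2}$ of a polynomial of degree less than $\beta$. So for each window $W$ and each $k$ there is such a polynomial $P_k$ with
\begin{equation}\label{eq:BH}
\int_W|q_k-P_k|\le b_W:=Ch^{\beta+d/2}\,\cE(\Phi(W))^{1/2}.
\end{equation}
The windows have bounded overlap and $Q$ is not irregular, so
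\begin{equation}\label{eq:bias}
\sum_Wb_W^2\le Ch^{2\beta+d}\,\cE(Q^*)\le Cc_2\,\delta^2(rh)^{d-1}.
\end{equation}
When $\beta=\infty$, each $q_k$ is constant, so we take $b_W=0$ and read $\beta=1$ below. Note that integration over cells maps the polynomials of degree less than $\beta$ bijectively onto the kernel of $\Pi$.

\medskip\noindent{\bf The mean for a deep cube.}
Here $M\cap Q^*$ lies in one cluster, so $U\subset\Sigma_k$ for some $k$. By \eqref{eq:BH}, $s_W\le b_W$ for every window.

\medskip\noindent{\bf The mean for a mixed cube.}
Suppose that $5Q$ meets $S_k$ and another cluster. Call $W$ a \emph{border window} if its central cell contains a point $u$ such that $\Sigma_k$ occupies exactly half the volume of $B(u,h)$.

There are at least $c(r/h)^{d-1}$ border windows. To see this, take inner balls of radius $r/2\kappa$ for the two clusters, with centers within distance $3.5\sqrt D\,r$ of $\pi z$. Translate the segment joining the centers by an orthogonal vector of length at most $r/4\kappa$. As $u$ moves along the translated segment, the fraction of $B(u,h)$ occupied by $\Sigma_k$ goes continuously from $1$ to $0$, so it equals $1/2$ somewhere. The block of $m^d$ cells centered at the cell of that point has diameter at most $r/4$, so it lies in $U$ and is a border window. Translations that are $2\sqrt d\,h$ apart give different windows, which proves the count.

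Let $W$ be a border window, let $W_0$ be its central block of $3^d$ cells, and let $V=W_0\setminus\bigcup_l\Sigma_l$. We claim that
\begin{equation}\label{eq:void}
c\,\delta h^{d-1}\le|V|\le C(s_W+b_W).
\end{equation}

For the first inequality, let $B=B(u,h)\subset W_0$. If $|V|\ge|B|/4$ we are done, as $\delta\le h$. Otherwise, let $F=(1-2\dist(\cdot,\Sigma_k)/\delta)\vee0$. This function is $1$ on $\Sigma_k$, which fills half of $B$. It is $0$ on the other $\Sigma_l$, which fill at least a quarter of $B$. Also $\|\nabla F\|\le(2/\delta){\bf 1}_V$ almost everywhere on $B$. The $L^1$ Poincar\'e inequality on a ball gives
$$\frac{|B|}4\le\inf_{t\in\bbR}\int_B|F-t|\le Ch\int_B\|\nabla F\|\le\frac{Ch}\delta\,|V|.$$

For the second inequality, let $P$ be the polynomial of degree less than $\beta$ whose cell integrals form the array $\nu_W-\Pi\nu_W$. Thus $|\int_\alpha P-\nu_\alpha|\le s_W$ for all $\alpha\in W$. Suppose that $\Sigma_l$ meets $W_0$. An inner ball with $t=mh/8$ lies in $W$, and by the choice of $m$ it contains a block of $\beta^d$ cells. On these cells $\nu_\alpha=\int_\alpha q_l$, so $|\int_\alpha(P-P_l)|\le s_W+b_W$. A polynomial of degree less than $\beta$ is determined by its integrals over the cells of such a block. By scaling, the equivalence of norms in finite dimension, and \eqref{eq:BH},
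$$\int_W|P-q_l|\le C(s_W+b_W)\qquad\text{whenever $\Sigma_l$ meets $W_0$.}$$
Now write
$$\frac{|V|}\kappa\le\int_Vq_k=\int_V(q_k-P)+\sum_{\alpha\subset W_0}\Big(\int_\alpha P-\nu_\alpha\Big)+\sum_l\int_{\Sigma_l\cap W_0}(q_l-P).$$
Each term on the right is at most $C(s_W+b_W)$, since $K\le C$. This proves \eqref{eq:void}.

We sum the inequality $s_W^2\ge\frac12(s_W+b_W)^2-b_W^2$ over the border windows. By \eqref{eq:void}, for some constant $c_1>0$,
$$\sum_Ws_W^2\ge4c_1\delta^2(rh)^{d-1}-\sum_Wb_W^2 .$$
This defines $c_1$. Choose $c_2$ so that $Cc_2\le c_1$ in \eqref{eq:bias}, and put $\tau=c_1n^2\delta^2(rh)^{d-1}$. By \eqref{eq:ET}, we have $\bbE T\le\tau$ if $Q$ is deep, and $\bbE T\ge3\tau$ if $Q$ is mixed. The threshold in \eqref{eq:accept} is $2\tau$.

\medskip\noindent{\bf The variance.}
Let $y_i$ be the projected points, $\mu$ their intensity measure, and $\alpha(y)$ the cell containing $y$. Then $T=\sum_{i\ne j}G(y_i,y_j)$, where $G(y,y')$ is the sum of the entries $\Pi_{\alpha(y)\alpha(y')}$ over the windows containing both points. The variance of such a Poisson $U$-statistic is~\cite{RS}
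$$\Var T=2\iint G^2\,d\mu\,d\mu+4\int\Big(\int G(y,y')\,d\mu(y')\Big)^2d\mu(y).$$
The kernel $G$ is bounded by $m^d$, and vanishes unless $y,y'\in U$ and $\|y-y'\|\le Ch$. So the first term is at most $Cn^2r^dh^d$. In the second, the inner integral equals $n\sum_{W\ni y}(\Pi\nu_W)_{\alpha(y)}$, a sum of at most $m^d$ terms, and $\mu(\alpha)\le Cnh^d$. By \eqref{eq:ET}, the second term is at most $Cnh^d\,\bbE T$.

For both deep and mixed cubes, $|\bbE T-2\tau|\ge(\tau\vee\bbE T)/3$. Write $\Gamma=N\delta^2(rh)^{(d-2)/2}$; we may assume $\Gamma\ge1$. By Chebyshev's inequality, $T$ falls on the wrong side of $2\tau$ with probability at most
$$C\,\frac{n^2r^dh^d}{\tau^2}+C\,\frac{nh^d}\tau\le\frac C{\Gamma^2}+\frac C\Gamma\Big(\frac hr\Big)^{d/2}\le\frac C\Gamma .$$
Finally, if $Q$ is deep, the group has no point in $3Q$ with probability at most $\exp(-cNr^d)$. This is at most $C/\Gamma$, because $Nr^d\ge\Gamma$. \qed

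\subsection{Proof of Lemma \ref{lem:surface}}
\label{proof:surface}

Let $\phi:\bbR^{d-1}\to[0,1]$ be Lipschitz, equal to $1$ on $[-1/2,1/2]^{d-1}$ and to $0$ outside $(-1,1)^{d-1}$. Let $X_{j,\mathbf i}$, for $j\ge0$ and $\mathbf i\in\bbZ^{d-1}$, be independent and uniform on $[0,1]$. Define
$$\Theta_j(u)=\dist\Big(\sum_{\mathbf i}X_{j,\mathbf i}\,\phi(2^ju-\mathbf i),\ \bbZ\Big),\qquad\xi(u)=\theta\sum_{j\ge0}2^{-3j/2}\,\Theta_j(u).$$
The function $\Theta_j$ takes values in $[0,1/2]$ and is $C2^j$-Lipschitz. So for a small constant $\theta>0$, the function $\xi$ is $\frac12$-Lipschitz with values in $[0,1/32]$. No variable $X_{j,\mathbf i}$ affects two points at $\ell^\infty$ distance $2^{1-j}$ or more, which gives (i).

For any $u$ and $j$, there is $\mathbf i$ with $\phi(2^ju-\mathbf i)=1$. Given all the variables except this $X_{j,\mathbf i}$, the sum inside $\Theta_j(u)$ is uniform modulo $1$, so $\Theta_j(u)$ is uniform on $[0,1/2]$. Hence $\xi(u)$ is a sum of infinitely many independent uniform variables whose laws do not depend on $u$. Its characteristic function decays faster than any power, which gives (ii).

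For (iii), take distinct points $u_1,\dots,u_k\in A$, and let $t_l=1\wedge\min_{l'<l}\|u_l-u_{l'}\|_\infty$. Let $j$ be the least integer with $2^{1-j}\le t_l$, and choose $\mathbf i$ with $\phi(2^ju_l-\mathbf i)=1$. Given all the variables except $X_{j,\mathbf i}$, the values $\xi(u_1),\dots,\xi(u_{l-1})$ are determined, while $\xi(u_l)$ is uniform on an interval of length $\theta2^{-3j/2}/2\ge c\,t_l^{3/2}$. Therefore
$$\bbP\big(|\xi(u_l)-F(u_l)|\le t\text{ for all }l\le k\big)\le\prod_{l=1}^kC\,t\,t_l^{-3/2}.$$
Since $3/2<d-1$, we have, whatever the values of $u_1,\dots,u_{l-1}$,
$$\int_At_l^{-3/2}\,du_l\le|A|+\sum_{l'<l}\int_A\|u-u_{l'}\|_\infty^{-3/2}\,du\le Cl .$$
Integrating over $u_k,\dots,u_1$ in turn gives $\bbE\,\ell^k\le C^kk!$. \qed

\begin{thebibliography}{99}
\small

\bibitem{AAL} E.~Aamari, C.~Aaron and C.~Levrard. Minimax boundary estimation and estimation with boundary. arXiv:2108.03135, 2021.

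\bibitem{AC} E.~Arias-Castro. Clustering based on pairwise distances when the data is of mixed dimensions. arXiv:0909.2353, 2009.

\bibitem{ACHZ} E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason and O.~Zeitouni. Searching for a trail of evidence in a maze. {\it Ann. Statist.}, 36:1726--1757, 2008.

\bibitem{ACL} E.~Arias-Castro, G.~Chen and G.~Lerman. Spectral clustering based on local linear approximations. {\it Electron. J. Stat.}, 5, 2011.

\bibitem{BNRSW} S.~Balakrishnan, S.~Narayanan, A.~Rinaldo, A.~Singh and L.~Wasserman. Cluster trees on manifolds. In {\it Advances in Neural Information Processing Systems}, 2013.

\bibitem{BPP} I.~Benjamini, R.~Pemantle and Y.~Peres. Unpredictable paths and percolation. {\it Ann. Probab.}, 26, 1998.

\bibitem{Berman} S.~M. Berman. Local nondeterminism and local times of Gaussian processes. {\it Indiana Univ. Math. J.}, 23, 1973.

\bibitem{BS} F.~Besold and V.~Spokoiny. Adaptive manifold clustering. arXiv:1912.04869, 2019.

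\bibitem{BrS} S.~C. Brenner and L.~R. Scott. {\it The Mathematical Theory of Finite Element Methods}. Springer, third edition, 2008.

\bibitem{CZ} S.~Chatterjee and O.~Zeitouni. Thresholds for detecting an anomalous path from noisy environments. {\it Ann. Appl. Probab.}, 28, 2018.

\bibitem{CD} K.~Chaudhuri and S.~Dasgupta. Rates of convergence for the cluster tree. In {\it Advances in Neural Information Processing Systems}, 2010.

\bibitem{EAS} K.~Efimov, L.~Adamyan and V.~Spokoiny. Adaptive nonparametric clustering. arXiv:1709.09102, 2017.

\bibitem{HM} O.~H\"aggstr\"om and E.~Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. {\it Ann. Probab.}, 26, 1998.

\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{KT} A.~P. Korostelev and A.~B. Tsybakov. {\it Minimax Theory of Image Reconstruction}. Springer, 1993.

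\bibitem{MHL} M.~Maier, M.~Hein and U.~von Luxburg. Optimal construction of $k$-nearest-neighbor graphs for identifying noisy clusters. {\it Theoret. Comput. Sci.}, 410, 2009.

\bibitem{Penrose} M.~Penrose. {\it Random Geometric Graphs}. Oxford University Press, 2003.

\bibitem{RS} M.~Reitzner and M.~Schulte. Central limit theorems for $U$-statistics of Poisson point processes. {\it Ann. Probab.}, 41, 2013.

\bibitem{SNZ} A.~Singh, R.~Nowak and X.~Zhu. Unlabeled data: now it helps, now it doesn't. In {\it Advances in Neural Information Processing Systems}, 2008.

\end{thebibliography}
\end{document}
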